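# Stochastic Shortest Path Interdiction with Path-Only Feedback and Partial Closures

Claude

*Autonomous unpublished manuscript*

An interdictor repeatedly closes up to $K$ arcs of a network with random costs and sees only the route that the evader then takes. Borrero, Sauré, and Vidal-Romero show that learning from such feedback can be impossible, even when the cost support is known. We ask what changes if the interdictor may also *throttle* an arc, that is, delay it by less than a closure, at the same charge to the budget. Throttles never outperform closures, yet they make every bounded instance learnable without any knowledge of the support. We determine the resulting minimax regret up to a factor $(\log T)^{1/3}$. For a fixed budget $K\ge2$, on networks with $n$ arcs and paths of bounded length, it is

$$\min\big\{n^{(K-2)/3}\,T^{2/3},\ T^{(K+2)/(K+4)}\big\},$$

and for $K=1$ it is $T^{2/3}$. Regret is thus sublinear uniformly in the size of the network, with exponents $2/3,\,2/3,\,5/7,\,3/4,\,7/9,\dots$ for $K=1,2,3,\dots$. These exponents arise because routes expose interactions between two arcs but can conceal those among three or more. On large networks with $K\geq 2$, also observing the costs along the evader's route does not improve the exponent.

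**Key words:** network interdiction, sequential learning, partial monitoring, minimax regret

## 1. Introduction

**Motivation and Objective.** Borrero et al. (2026) study an interdictor (leader) who faces a better-informed evader. The evader sees the current arc costs and takes a shortest unblocked path. The leader sees that path and nothing else. They show that the informative blockades may be the least valuable ones, a phenomenon they call *dominated information*. They obtain logarithmic regret when the cost support is finite and known, the scenario probabilities are identifiable, and an exploration multiplier exceeds an instance-dependent threshold. Without identifiability, every policy can suffer linear regret.

A team that can close a road can usually also slow it down. An informed leader has no use for this option, since it occupies the same team and does less harm. For an uninformed leader, however, a known delay is a yardstick against which the evader's hidden costs can be measured. Our objective is to determine what this yardstick is worth.

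**Model and Research Question.** We retain the timing, feedback, budget, and benchmark of Borrero et al. (2026). We let the leader choose the size of the delay on each of its at most $K$ arcs, and we remove all knowledge of the cost support. How fast can the best blockade then be learned? In particular, must the leader pay for each of the roughly $n^K$ blockades?

**Main Contributions.** We make three contributions, which Table 1 places alongside the limits of closures alone.

First, we prove a minimax lower bound. It rests on an exchange identity between cost scenarios, which allows a profitable blockade to be hidden from every action that misses even one of its arcs. The bound holds with a known finite support. On large networks it also holds when the leader observes the costs of the traversed arcs.

Second, we give a policy that matches the lower bound up to $(\log T)^{1/3}$. It uses observed traffic to decide which arcs and which pairs of arcs deserve measurement. When the optimal blockade is unique, the same policy has logarithmic regret, with no identifiability condition and no instance-dependent tuning.

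Third, we determine, up to a logarithm, how many periods are needed to find a near-optimal blockade. We also show that on parallel arcs the regret exponent is at most $3/4$ for every budget. The growth of the exponent toward one is therefore due to routes with several arcs.

**Table 1** Rates for fixed $K$ and bounded path length. The notation $\tilde O,\tilde\Theta$ hides logarithms.

| Actions and feedback | Setting | Regret | Section |
|---|---|---|---|
| Closures, or finitely many delay levels; path only | Worst case | Linear | 4.2 |
| Throttles; path only | $K\le2$, any $n$ | $\tilde\Theta(T^{2/3})$ | 4, 5 |
| Throttles; path only | $K\ge2$, $n\le T^{1/(K+4)}$ | $\tilde\Theta(n^{(K-2)/3}T^{2/3})$ | 4, 5 |
| Throttles; path, with or without its arc costs | $K\ge2$, unrestricted $n$ | $\tilde\Theta(T^{(K+2)/(K+4)})$ | 4, 5 |
| Throttles; path only | Unique optimal blockade | $O(\log T)$ | 5 |
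| Throttles; path only | Parallel arcs, any $K$ and $n$ | $\tilde O(T^{3/4})$ | 6 |

**Main Takeaways.** Adding dominated actions removes the identifiability obstruction entirely. With one or two teams, network size does not affect the worst-case rate. With three or more it does, but only until the number of arcs reaches about $T^{1/(K+4)}$.

**Organization of the Manuscript.** Section 2 discusses related work and Section 3 states the model. Sections 4 and 5 present the lower bound and the matching policy. Section 6 treats pure exploration and parallel arcs, and Section 7 closes with open questions. The Electronic Companion contains the proofs.

**Notation.** We write $[N]=\{1,\dots,N\}$, $k_+=\max\{k,0\}$, and $H+a=H\cup\{a\}$. The vector $\mathbf 1_H$ is the indicator of a set $H$, and $D(\cdot\|\cdot)$ is relative entropy. The symbol $C$ denotes a positive constant that may change between occurrences. It depends only on $K$ and on the path-length bound $\ell$ defined below.

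## 2. Literature Review

**Sequential Interdiction.** Interdiction by delays is classical when costs are known (Fulkerson and Harding 1977, Israeli and Wood 2002). Borrero et al. (2025) learn from the costs of traversed arcs against an evader who routes on expected costs. The closest work to ours is Borrero et al. (2026). Karajgikar et al. (2026) characterize the additional feedback that gives greedy learning bounded regret over a known finite outcome set. We leave the feedback unchanged and add dominated actions.

**Learning from Revealed Preferences.** A best response is a derivative of the responder's value function, by the envelope theorem (Milgrom and Segal 2002). Related gradient identities are used to learn prices and tolls by Roth et al. (2016) and Jalota et al. (2022), without a cardinality budget.

Cesa-Bianchi et al. (2025) estimate unobserved welfare by integrating demand over a randomized scalar tax, and they prove a $T^{2/3}$ rate. Our single-arc probe is the same device, and the exponent $2/3$ on a fixed network is to be expected from their work. What is new here is the joint dependence on $n$ and $T$ for each budget, and the network structure that determines it.

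For choices among single items, preference probabilities can be computed by inclusion–exclusion (Block and Marschak 1960). Susan et al. (2022) learn them level by level from noisy queries, and our result for parallel arcs adapts that approach.

**Partial Monitoring.** Finite games have minimax regret of order $0$, $\sqrt T$, $T^{2/3}$, or $T$ (Bartók et al. 2014). Combinatorial games admit $\tilde O(T^{2/3})$ bounds under a global observability assumption, with constants that depend on the set of observing actions (Lin et al. 2014, Chaudhuri and Tewari 2016). These results do not give rates uniform over networks and supports. Lattimore (2022) constructs infinite games with any exponent in $[1/2,1]$. Here a specific sequence of intermediate exponents arises from shortest-path routing.

We also use two standard bandit techniques: successive elimination (Even-Dar et al. 2006) and averaging over a hidden optimal action (Auer et al. 2002).

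## 3. Model Formulation

**Model Primitives.** Let $G$ be a directed graph, possibly with parallel arcs, with arc set $A$, source $s$, and sink $s'$. A *path* is a simple $s$–$s'$ path, identified with its arc set. We call $G$ an *$(n,\ell)$-network* if $|A|\le n$ and every path has at most $\ell$ arcs. The *blockades* are the members of $\mathcal B=\{B\subseteq A:|B|\le K\}$.

**Stochastic Arc Costs.** The cost vectors $c^1,\dots,c^T\in\mathbb R_+^A$ are i.i.d. with an unknown law $p$. Our only assumption on $p$ is a normalization: almost surely, every blockade leaves a path of cost less than one. The cost laws of Borrero et al. (2026) satisfy it after rescaling.

**Throttles and the Evader's Response.** An *action* is a delay vector $x\in[0,1]^A$ with at most $K$ positive entries. The evader pays

$$r(x,c)=\min_S\sum_{a\in S}(c_a+x_a)\in[0,1).$$

It takes the path $S(x,c)$ that comes first, among the minimizers, in a fixed ordering of the paths. By the normalization, a unit delay closes an arc. We therefore identify the blockade $B$ with the action $\mathbf 1_B$.

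**Policies and Regret.** The leader knows $G$, the ordering, and the horizon $T$. In period $t$ it chooses $x^t$ from past observations and private randomness, and then observes only $S(x^t,c^t)$. Define

$$\mu(x)=\mathbb E\,r(x,c),\qquad V=\max_{B\in\mathcal B}\mu(B),\qquad \Delta(x)=V-\mu(x).$$

Since $r$ is nondecreasing in $x$, no action has value above $V$. The regret of a policy $\pi$ is $\mathcal R^\pi(T,p)=\mathbb E\sum_{t=1}^T\Delta(x^t)$. The rate that we establish is

$$\rho(n,T):=T^{2/3}\,\min\{n,\,T^{1/(K+4)}\}^{(K-2)_+/3}.$$

For $K\ge2$, this equals the expression in the abstract.

## 4. A Minimax Lower Bound on Path-Feedback Regret

**Theorem 1 (Minimax Lower Bound).** *For each $K\ge1$ there is $\gamma_K>0$ with the following property. Whenever $n\ge6(K+1)(K+3)$ and $T\ge(K+3)^{K+4}$, there are an $(n,6)$-network and a finite family $\mathcal M$ of finitely supported cost laws such that every policy satisfies*

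$$\max_{p\in\mathcal M}\mathcal R^\pi(T,p)\ge\gamma_K\,\rho(n,T).$$

*If $K\ge2$ and $n\ge6(K+1)T^{1/(K+4)}$, the same bound holds for policies that also observe the realized cost of every traversed arc.*

### 4.1. The Hub Network

**The Instance.** There are $N$ *gates*, where gate $i\in[N]$ is an arc $(i^-,i^+)$. There is also a hub node $h$. The *connectors* are $(s,i^-)$, $(i^+,s')$, $(i^+,h)$, and $(h,i^-)$ for $i\in[N]$, and the *bypass* is $(s,s')$.

The bypass and each connector consist of $K+1$ parallel copies of equal cost. The network has at most $6(K+1)N$ arcs.

A path visits $h$ at most once, so it has at most six arcs. Its *type* is the sequence of gates it uses: a pair $(i,j)$, a single gate $i$, or none, in which case it is the bypass. Ties favor two-gate types, then single gates in increasing order, and then the bypass. Within a type, paths are ordered lexicographically by their copy indices.

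Every action leaves some copy of each connector and of the bypass undelayed. The evader's type and cost therefore depend only on the gate delays $x_1,\dots,x_N$. Given the action, the type determines the observed path.

**Scenarios.** Gates always cost $0$. A connector costs $0$ if it is declared *open* and $1$ otherwise. We use two kinds of scenario.

- For $I\subseteq[N]$ and $z\in[0,1)$, scenario $\langle I;z\rangle$ opens $(s,k^-)$ and $(k^+,s')$ for each $k\in I$, and its bypass costs $z$. We abbreviate $\langle I\rangle=\langle I;0\rangle$.
- For $i<j$ and $J\subseteq\{j+1,\dots,N\}$, scenario $\langle ij\,|\,J\rangle$ is obtained from $\langle J\rangle$ by also opening $(s,i^-)$, $(i^+,h)$, $(h,j^-)$, and $(j^+,s')$. This adds exactly one type of zero cost, namely $(i,j)$.

We call the $N^2$ scenarios $\langle\{i\}\rangle$, $\langle\{i,j\}\rangle$, and $\langle ij\,|\,\emptyset\rangle$ *small*.

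**Invisible Perturbations.** For an action $x$, let $P_x$ send a scenario to the point mass on the type that the evader chooses. Extend $P_x$ linearly to signed combinations of scenarios. A combination $Z$ is *invisible* if $P_xZ=0$ for every action $x$.

**Lemma 1 (Exchange Identity).** *For $i<j$ and $J\subseteq\{j+1,\dots,N\}$, put*

$$E_{ij}(J)=\langle\{i,j\}\cup J\rangle+\langle ij\,|\,J\rangle-\langle J+i\rangle-\langle J+j\rangle .$$

*Then $E_{ij}(J)-E_{ij}(\emptyset)$ is invisible.*

Iterating this identity lets us create a scenario with many gates while taking probability only from small scenarios.

**Lemma 2 (Hiding a Set of Gates).** *For every nonempty $U\subseteq[N]$ there is an invisible $Z_U$ with $\|Z_U\|_1\le2^{|U|+1}-1$ such that $Z_U-\langle U\rangle$ has negative coefficients only on small scenarios.*

Lemma 2 explains the exponent. A base law can give each small scenario probability of order $N^{-2}$. For $\varepsilon\lesssim N^{-2}$, we can then add value of order $\varepsilon$ to any one of $\binom NK$ blockades, in a way that only actions supported on that blockade detect.

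Testing one candidate takes about $1/(N\varepsilon^2)$ throttled periods, each costing about $1/N$. The leader thus pays about $N^{K-2}/\varepsilon^2$ to search, or about $\varepsilon T$ if it does not. Balancing the two gives $\rho(n,T)$. Appendix A gives the proof.

### 4.2. The Necessity of Fine Delays

No fixed finite menu of delays can replace throttling. The following result extends the observational-equivalence obstruction of Borrero et al. (2026), whose actions correspond to $\Lambda=\{0,1\}$.

**Proposition 1 (Linear Regret with Finitely Many Levels).** *Suppose that delays must lie in a finite set $\Lambda$ with $\{0,1\}\subseteq\Lambda\subseteq[0,1]$. On two parallel arcs with $K=1$, there are two cost laws such that every policy has regret at least $T/(8|\Lambda|)$ under one of them.*

## 5. Learning by Throttling

We first identify what routes reveal about values, and then build a policy that measures only those quantities.

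### 5.1. Traffic, Gains, and Pairwise Interactions

For a blockade $H$, write $S_H=S(\mathbf 1_H,c)$. For $|H|<K$ and distinct arcs $a,b\notin H$, define the *traffic* and the *gain* by

$$u_H(a)=\mathbb P(a\in S_H),\qquad u_H(a,b)=\mathbb P(a,b\in S_H),\qquad g_H(a)=\mu(H+a)-\mu(H).$$

To *probe* $(H,a)$, the leader closes $H$, delays $a$ by an independent uniform amount in $[0,1]$, and records whether the evader uses $a$.

**Lemma 3 (Stability and Probing).**

*(i) If $y\ge x$ and $y=x$ on the arcs of $S(x,c)$, then $S(y,c)=S(x,c)$ and $r(y,c)=r(x,c)$.*

*(ii) In a probe of $(H,a)$, the evader uses $a$ with probability $g_H(a)$, and $g_H(a)\le u_H(a)$.*

Probing every pair $(H,a)$ is too expensive. To decide when gains may simply be added, define the *interaction*

$$d_H(a,b)=\mathbb P(a,b\in S_H)+\mathbb P(a\in S_H,\ b\in S_{H+a}).$$

It is large when $a$ and $b$ often lie on one route, or when closing $a$ often diverts the evader to $b$.

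**Lemma 4 (Properties of Interactions).**

*(i) Interactions are observable: $d_H(a,b)=u_{H+a}(b)-u_H(b)+2u_H(a,b)$. Moreover, $u_{H+a}(b)\le u_H(a)+u_H(b)$.*

*(ii) Interactions are sparse: $d_H(a,b)\le2u_H(a)$ and $\sum_{a\ne b}d_H(a,b)\le2\ell^2$.*

*(iii) Interactions control nonadditivity: for every blockade $B\supseteq H$,*

$$\Big|\mu(B)-\mu(H)-\sum_{a\in B\setminus H}g_H(a)\Big|\le\sum_{\substack{a,b\in B\setminus H\\ a\ne b}}d_H(a,b).$$

*The sums over $a\neq b$ range over ordered pairs.*

### 5.2. Surveys

Let $L=18\log(2\ell^2T^3)$. A *phase* with accuracy $\varepsilon\le1/4$ uses the parameters

$$\theta=\sqrt\varepsilon,\qquad M=\lceil L/\varepsilon^2\rceil .$$

The two procedures below are each run at most once per set $H$ in a phase. Later calls reuse the stored results.

**Survey$(H)$**, for $|H|\le K-1$.

1. Play $H$ for $M$ periods and record the frequencies $\hat u_H(a)$ and $\hat u_H(a,b)$. Call an arc $a\notin H$ *seen* if $\hat u_H(a)\ge2\varepsilon$. Call it *heavy* if $\hat u_H(a)\ge\theta$, and *light* if it is not heavy.
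2. For each seen $a$, probe $(H,a)$ for $\lceil\hat u_H(a)M\rceil$ periods, and let $\hat g_H(a)$ be the resulting frequency. For unseen $a$, set $\hat g_H(a)=0$.

**PairSurvey$(H)$**, for $|H|\le K-2$, after Survey$(H)$.

1. For each seen light $a$, play $H+a$ for $\lceil\theta M\rceil$ periods and record the frequency $\tilde u(a,b)$ of each light $b\ne a$. *List* the pair $(a,b)$ if
$$\tilde u(a,b)-\hat u_H(b)+2\hat u_H(a,b)\ge5\varepsilon .$$
2. For each listed $(a,b)$, probe $(H+a,b)$ for $\lceil\theta M\rceil$ periods. Let $\hat g_H(a,b)$ be the resulting frequency plus $\hat g_H(a)$.

There are $O(1/\theta)$ heavy arcs and $O(1/\varepsilon)$ listed pairs. The choice $\theta=\sqrt\varepsilon$ makes branching on one pair as costly as branching twice on an arc.

### 5.3. The Throttle-and-Eliminate Policy

The following routine estimates $\mu(B)-\mu(\emptyset)$.

**Evaluate$(B)$.** Set $H=\emptyset$ and $\hat F(B)=0$. While $H\ne B$, call Survey$(H)$ and carry out the first step that applies.

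- *Heavy step.* If $B\setminus H$ contains a heavy arc, choose $a\in B\setminus H$ maximizing $\hat u_H(a)$. Add $\hat g_H(a)$ to $\hat F(B)$, and add $a$ to $H$.
- *Pair step.* If $|B\setminus H|\ge2$, call PairSurvey$(H)$. The step applies if $B\setminus H$ contains a listed pair $(a,b)$. In that case add $\hat g_H(a,b)$ to $\hat F(B)$, and add $a$ and $b$ to $H$.
- *Additive step.* Add $\sum_{a\in B\setminus H}\hat g_H(a)$ to $\hat F(B)$ and stop.

Put $\lambda=9K^2$ and

$$\varphi(\varepsilon)=\varepsilon^{-2}\min\{n,\varepsilon^{-1/2}\}^{(K-2)_+}.$$

Let $\varepsilon_*$ be the largest $\varepsilon\in\{1/4,1/8,\dots\}$ with $\varepsilon T\le L\varphi(\varepsilon)$.

> **Algorithm 1** Throttle-and-Eliminate (TE)
>
> Set $\mathcal A=\mathcal B$. For $\varepsilon=1/4,1/8,\dots,\varepsilon_*$, as long as $|\mathcal A|>1$:
>
> 1. Start a new phase with accuracy $\varepsilon$, and run Evaluate$(B)$ for each $B\in\mathcal A$.
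> 2. Delete from $\mathcal A$ every $B$ with $\hat F(B)<\max_{B'\in\mathcal A}\hat F(B')-2\lambda\varepsilon$.
>
> Afterwards, play any member of $\mathcal A$ in all remaining periods. The policy halts after period $T$, whether or not a phase is in progress.

**Theorem 2 (Regret of Throttle-and-Eliminate).** *For every $(n,\ell)$-network, every cost law $p$, and every $T\ge2$,*

$$\mathcal R^{\rm TE}(T,p)\le C\,(\log T)^{1/3}\rho(n,T).$$

*If the optimal blockade is unique and every other blockade has gap at least $\Delta_{\min}\in(0,1]$, then also*

$$\mathcal R^{\rm TE}(T,p)\le C\,\varphi(\Delta_{\min})\log T .$$

For fixed $K$ and $\ell\ge6$, Theorems 1 and 2 determine the minimax regret over $(n,\ell)$-networks up to a factor of order $(\log T)^{1/3}$.

The logarithmic bound involves neither the number of scenarios nor the conditioning of an observation matrix. Its coefficient is at most $C\Delta_{\min}^{-\max\{2,(K+2)/2\}}$, however large the network is.

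## 6. Pure Exploration and Parallel Arcs

Suppose the leader has a trial campaign after which it must recommend a blockade. For $\eta>0$, let

$$\psi(\eta)=\eta^{-2}\min\{n,\eta^{-1/2}\}^{K-1}.$$

**Corollary 1 (Length of a Trial Campaign).** *For $\eta\le1/2$, on any $(n,\ell)$-network, $C\psi(\eta)\log(1/\eta)$ periods suffice to output a blockade with gap at most $\eta$ with probability at least $3/4$. If $n\ge6(K+1)(K+3)$ and $\eta$ is sufficiently small in terms of $K$, then some $(n,6)$-network requires $\psi(\eta)/C$ periods.*

With no restriction on network size, the required length is therefore $\tilde\Theta(\eta^{-(K+3)/2})$.

The exchange identity uses routes through two gates. When every route is a single arc, interactions of all orders become observable.

**Proposition 2 (Parallel Arcs).** *If $\ell=1$, then for every $K$ and $T\ge2$ some policy has regret at most $C\,T^{3/4}(\log T)^{1/4}$, for any number of arcs and any cost law.*

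For $K\ge5$, this is polynomially smaller than the rate $T^{(K+2)/(K+4)}$ of Theorem 1.

## 7. Concluding Remarks

Throttles leave the full-information problem unchanged, but they make its solution learnable from routes alone. The worst-case price is set by pairs of arcs. The policy exploits the fact that only $O(1/\varepsilon)$ pairs can interact at level $\varepsilon$. The lower bound shows that this many pairs can conceal any one of order $\varepsilon^{-K/2}$ blockades.

The results are statistical and are sharp for fixed $K$ and $\ell$. Our constants grow exponentially with $K$, and Algorithm 1 enumerates the blockades, although it plays few of them. The sharp dependence on $\ell$, the exact exponent for parallel arcs, and the case of adversarial costs remain open.

# Electronic Companion: Proofs

## Appendix A: Proofs for the Lower Bounds

**Proof of Lemma 1.** All the scenarios involved have a bypass of cost zero. The evader therefore takes the first zero-cost type that has no delayed gate.

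Write $\delta_\sigma$ for the point mass on type $\sigma$, and let $R=P_x\langle J\rangle$. Applying $P_x$ to the four terms of $E_{ij}(J)$ gives

$$P_xE_{ij}(J)=\begin{cases}\delta_i+\delta_{(i,j)}-\delta_i-\delta_j,& x_i=0,\ x_j=0,\\ \delta_i+R-\delta_i-R,& x_i=0,\ x_j>0,\\ \delta_j+R-R-\delta_j,& x_i>0,\ x_j=0,\\ R+R-R-R,& x_i>0,\ x_j>0.\end{cases}$$

In each case the result does not depend on $J$. ∎

**Proof of Lemma 2.** For $|U|\le2$, take $Z_U=0$. Otherwise, let $i<j$ be the two smallest elements of $U$, let $J=U\setminus\{i,j\}$, and define

$$Z_U=E_{ij}(J)-E_{ij}(\emptyset)+Z_{J+i}+Z_{J+j}.$$

This is invisible by Lemma 1 and induction. Furthermore,

$$Z_U-\langle U\rangle=\langle ij\,|\,J\rangle-E_{ij}(\emptyset)+\big(Z_{J+i}-\langle J+i\rangle\big)+\big(Z_{J+j}-\langle J+j\rangle\big).$$

Since $E_{ij}(\emptyset)$ involves only small scenarios, the sign condition follows by induction. Finally, $\|Z_U\|_1\le8+\|Z_{J+i}\|_1+\|Z_{J+j}\|_1$, which gives $\|Z_U\|_1\le2^{|U|+1}-8$ for $|U|\ge2$. ∎

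**Proof of Theorem 1.** We construct a base law with one alternative for each $K$-set of gates, bound the information available about each alternative, and average.

Fix $N\ge K+3$ and $0<\varepsilon\le2^{-K-3}N^{-2}$. Let $Q=\binom NK$, so that $Q\ge\max\{4,(N/K)^K\}$. Set $\chi=1$ if traversed costs are observed, and $\chi=0$ otherwise.

*Step 1 (The Laws).* Let $p_0$ give mass $1/4$ to each of the following:

- the scenario $\langle\emptyset;0\rangle$;
- the scenario $\langle\emptyset;1/4\rangle$;
- the uniform law on the $N$ scenarios $\langle\{i\};1/2\rangle$;
- the uniform law on the $N^2$ small scenarios.

For each $K$-set $U\subseteq[N]$, define

$$p_U=p_0+\varepsilon\big(Z_U-\langle U\rangle+\langle U;1/4\rangle\big).$$

An invisible combination has total mass zero, so $p_U$ has total mass one. By Lemma 2, only small scenarios lose mass, and each loses at most $2^{K+1}\varepsilon\le1/(4N^2)$. Hence $p_U$ is a probability law. Let $\mathcal M$ consist of $p_0$ and all the $p_U$. The $K+1$ copies of the bypass guarantee the normalization.

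*Step 2 (Values).* A scenario whose bypass costs zero has payoff zero under every action. Therefore

$$\mu_0(x)=\frac1{16}+\frac1{4N}\sum_{i\in[N]}\min\{x_i,\tfrac12\},\qquad \mu_U(x)=\mu_0(x)+\varepsilon\min\Big\{\tfrac14,\ \min_{i\in U}x_i\Big\}.$$

Closing any $K$ gates is optimal under $p_0$. Under $p_U$, every action whose support is not $U$ has gap at least $\varepsilon/4$.

Call $x$ *diagnostic for $U$* if its support is $U$ and $\min_{i\in U}x_i\le1/4$. Such an action has gap at least $1/(16N)$ under $p_0$.

Let $\tau_U$ count the periods whose action has support $U$, and let $\tau'_U$ count those whose action is diagnostic for $U$. With $\mathcal R_0=\mathcal R^\pi(T,p_0)$, we obtain

$$\sum_U\tau_U\le T,\qquad\sum_U\mathbb E_0\tau'_U\le16N\mathcal R_0. \tag{EC.1}$$

*Step 3 (Information).* The combination $Z_U$ contributes nothing to the law of an observation. This remains true when $\chi=1$, because every arc traversed in its scenarios has cost zero. It thus suffices to compare $\langle U;1/4\rangle$ with $\langle U\rangle$. We use the inequality $D(P\|P')\le\sum_o(P(o)-P'(o))^2/P'(o)$.

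- Suppose the support of $x$ is not $U$. In both scenarios the evader takes the first undelayed gate of $U$, so the divergence is zero.
- Suppose $x$ is diagnostic for $U$. Passing from $p_0$ to $p_U$ moves mass $\varepsilon$ from the zero-cost bypass to a type $i$ with $x_i\le1/4$. Under $p_U$, these two observations have probabilities at least $1/4$ and $1/(4N)$, because of $\langle\emptyset;0\rangle$ and $\langle\{i\};1/2\rangle$. The divergence is at most $8N\varepsilon^2$.
- Suppose $x$ has support $U$ but is not diagnostic. Both scenarios produce the bypass, so the divergence is zero if $\chi=0$. If $\chi=1$, mass $\varepsilon$ moves from bypass cost $0$ to bypass cost $1/4$. Each of these has probability at least $1/4$, so the divergence is at most $8\varepsilon^2$.

Let $D_U$ be the relative entropy of the history under $p_0$ with respect to the history under $p_U$. The chain rule gives

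$$D_U\le8N\varepsilon^2\,\mathbb E_0\tau'_U+8\chi\varepsilon^2\,\mathbb E_0\tau_U. \tag{EC.2}$$

*Step 4 (Averaging).* Let $Y_U\in[0,1]$ be functions of the history with $\sum_UY_U\le1$. Pinsker's and Jensen's inequalities yield

$$\frac1Q\sum_U\mathbb E_UY_U\le\frac1Q+\Big(\frac1{2Q}\sum_UD_U\Big)^{1/2}. \tag{EC.3}$$

The right side is at most $1/2$ whenever $\sum_UD_U\le Q/8$.

Assume that $128\chi\varepsilon^2T\le Q$. If $\mathcal R_0\le Q/(2048N^2\varepsilon^2)$, then (EC.1) and (EC.2) give $\sum_UD_U\le Q/8$. Taking $Y_U=\tau_U/T$, we find a set $U$ with $\mathbb E_U\tau_U\le T/2$. The regret under that $p_U$ is at least $\varepsilon T/8$. Consequently,

$$\max_{p\in\mathcal M}\mathcal R^\pi(T,p)\ge\min\Big\{\frac{\varepsilon T}8,\ \frac Q{2048N^2\varepsilon^2}\Big\}. \tag{EC.4}$$

*Step 5 (Parameters).* For $K=1$, take $N=4$ and $\varepsilon=2^{-8}T^{-1/3}$. Both terms in (EC.4) are then of order $T^{2/3}$.

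For $K\ge2$, take

$$N=\Big\lfloor\min\Big\{\frac n{6(K+1)},\,T^{1/(K+4)}\Big\}\Big\rfloor,\qquad\varepsilon=\alpha\Big(\frac{N^{K-2}}T\Big)^{1/3},$$

where $\alpha\in(0,2^{-K-3}]$ depends only on $K$. The hypotheses give $N\ge K+3$, and $N^{K+4}\le T$ gives $\varepsilon\le\alpha N^{-2}$.

When $\chi=1$, the additional hypothesis on $n$ gives $T\le(2N)^{K+4}$. Then $\varepsilon^2T\le\alpha^22^{(K+4)/3}N^K$, so the assumption of Step 4 holds for sufficiently small $\alpha$.

Both terms in (EC.4) are at least a $K$-dependent multiple of $N^{(K-2)/3}T^{2/3}$, and hence of $\rho(n,T)$. ∎

**Proof of Proposition 1.** Let $\delta=1/|\Lambda|$, and choose an interval $(z,z+\delta)\subseteq(0,1)$ disjoint from $\Lambda$. Put $y=z+\delta/4$ and $y'=z+3\delta/4$. Let $p$ be uniform on the cost vectors $(0,y')$ and $(y,0)$. Let $q$ be uniform on $(0,y)$ and $(y',0)$.

No permitted delay lies in $[y,y']$. Every permitted action therefore induces the same path law under $p$ and $q$, so the histories have the same law.

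An action with $x_1=0$ has gap at least $(y'-y)/2=\delta/4$ under $p$. An action with $x_2=0$ has gap at least $\delta/4$ under $q$. Every action is of one of these kinds, so the two regrets sum to at least $\delta T/4$. ∎

## Appendix B: Proofs for Throttle-and-Eliminate

**Proof of Lemma 3.** (i) In passing from $x$ to $y$, no path becomes cheaper and $S(x,c)$ keeps its cost. The minimum is thus unchanged. The minimizers under $y$ form a subset of those under $x$, and this subset contains $S(x,c)$. That path therefore still comes first.

(ii) Fix $c$ and consider $z\mapsto r(\mathbf 1_H+z\mathbf 1_{\{a\}},c)$. This function is the minimum of a constant and a function of slope one, the latter being absent if no path uses $a$. Except at one point at most, its derivative is the indicator that the chosen path uses $a$. Integrating over $z\in[0,1]$ and taking expectations proves the first claim. By (i), the evader can use $a$ in the probe only if $a\in S_H$, which proves the second. ∎

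**Proof of Lemma 4.** (i) If $a\notin S_H$, then $S_{H+a}=S_H$ by Lemma 3(i). Hence

$$u_{H+a}(b)=\mathbb P(a\in S_H,\ b\in S_{H+a})+u_H(b)-u_H(a,b),$$

and both claims follow.

(ii) Each of the two events defining $d_H(a,b)$ implies $a\in S_H$. For a fixed $c$, each occurs for at most $\ell^2$ ordered pairs.

(iii) Fix $c$. Put $W=B\setminus H$ and $k=|S_H\cap W|$, and let

$$e=r(B,c)-r(H,c)-\sum_{a\in W}\big(r(H+a,c)-r(H,c)\big).$$

Let $X$ count the events $\{a,b\in S_H\}$ and $\{a\in S_H,\ b\in S_{H+a}\}$ that occur, over ordered pairs of distinct arcs of $W$. It suffices to show that $|e|\le X$ and take expectations. Each difference in $e$ lies in $[0,1]$, and the terms with $a\notin S_H$ vanish.

- If $k=0$, then $e=0$ by Lemma 3(i).
- If $S_H\cap W=\{a\}$ and $S_{H+a}$ avoids $W$, then $r(B,c)=r(H+a,c)$, so $e=0$.
- If $S_H\cap W=\{a\}$ and $S_{H+a}$ contains some $b\in W$, then $b\neq a$ because $a$ is closed. Thus $|e|\le1\le X$.
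- If $k\ge2$, then $|e|\le k\le k(k-1)\le X$. ∎

A *batch* is a block of periods devoted to one blockade or one probe, with its length fixed at its start. It is *accurate* if every frequency it records is within $\varepsilon$ of the corresponding probability. The next lemma avoids a union bound over the number of arcs.

**Lemma EC.1 (Uniform Accuracy).** *Let $w\in[\varepsilon,1]$. Suppose that a batch has length $M_0\in[wL/\varepsilon^2,\,T]$, and that the probabilities of its recorded events are each at most $4w$ and sum to at most $\ell^2$. Then the batch is inaccurate with probability at most $T^{-2}$.*

**Proof of Lemma EC.1.** Let $Z$ count the occurrences of an event of probability $q$, and let $f=\mathbb P(|Z/M_0-q|>\varepsilon)$. Bernstein's inequality gives

$$f\le2\exp\Big(-\frac{M_0\varepsilon^2}{2q+2\varepsilon/3}\Big)\le2e^{-L/9}.$$

We also have $f\le(M_0q)^2$. To see this, note that $M_0\varepsilon\ge1$. If $q>\varepsilon$, the claimed bound exceeds one. If $q\le\varepsilon$, the deviation forces $Z\ge2$, which has probability at most $(M_0q)^2$.

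The geometric mean of the two bounds gives $f\le\sqrt2\,e^{-L/18}M_0q$. Summing over the events yields at most $\sqrt2\,T\ell^2/(2\ell^2T^3)\le T^{-2}$. ∎

**Lemma EC.2 (One Phase).** *Put $\beta=\min\{n,2\ell/\theta\}$. Suppose that all completed batches of a phase are accurate. Then the following hold, including when the horizon interrupts the phase.*

*(i) Every completed evaluation satisfies $|\hat F(B)-(\mu(B)-\mu(\emptyset))|\le\lambda\varepsilon$.*

*(ii) The batches scheduled in the phase have total length at most $C\beta^{K-1}M$.*

*(iii) If every $B\in\mathcal A$ has $\Delta(B)\le8\lambda\varepsilon$, then the gaps of the actions played in the phase sum to at most $C\beta^{(K-2)_+}M$.*

**Proof of Lemma EC.2.** *Step 1 (Estimation Error).* An unseen arc has $g_H(a)\le u_H(a)<3\varepsilon$. Hence every $\hat g_H(a)$ has error at most $3\varepsilon$. Every $\hat g_H(a,b)$ is within $2\varepsilon$ of $\mu(H+a+b)-\mu(H)$.

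By Lemma 4(i), the listing statistic is within $4\varepsilon$ of $d_H(a,b)$. A listed pair therefore has $d_H(a,b)\ge\varepsilon$.

An unlisted light pair has $d_H(a,b)\le9\varepsilon$. If $a$ is seen, this follows from the listing rule. If $a$ is unseen, it follows from $d_H(a,b)\le2u_H(a)$.

The increments estimated by heavy and pair steps telescope. Applying Lemma 4(iii) to the additive step bounds the total error by $3K\varepsilon+9K(K-1)\varepsilon\le\lambda\varepsilon$. This proves (i).

*Step 2 (Counting Surveys).* Since $\sum_a\hat u_H(a)\le\ell$, there are at most $\beta$ heavy arcs at $H$, and at most $\min\{n,\ell/(2\varepsilon)\}\le\beta^2$ seen arcs. By Step 1 and Lemma 4(ii), there are at most $\min\{n^2,2\ell^2/\varepsilon\}\le\beta^2$ listed pairs.

Let $m_j$ be the number of distinct $j$-sets $H$ visited by the evaluations of the phase, with $m_{-1}=0$ and $m_0=1$. Then $m_j\le\beta m_{j-1}+\beta^2m_{j-2}$, so

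$$m_j\le(2\beta)^j .$$

A Survey lasts at most $M+\ell M+\ell/(2\varepsilon)\le3\ell M$ periods. A PairSurvey lasts at most

$$2\beta^2\lceil\theta M\rceil\le4\beta^2\theta M\le8\ell\beta M$$

periods. Surveys have $|H|\le K-1$ and PairSurveys have $|H|\le K-2$. This proves (ii).

*Step 3 (Low Traffic Certifies a Small Gap).* Every action used in either procedure at $H$ is at least $\mathbf 1_H$, so its gap is at most $\Delta(H)$.

Suppose that $H\subsetneq B\in\mathcal A$ and that Survey$(H)$ is complete. Lemma 3(i) gives $\mu(B)-\mu(H)\le\sum_{a\in B\setminus H}u_H(a)$. With $\kappa=8\lambda+2K$, it follows that

$$\Delta(H)\le\kappa\max\Big\{\theta,\ \max_{a\in B\setminus H}\hat u_H(a)\Big\}. \tag{EC.5}$$

*Step 4 (Cost of the Phase).* If $K=1$, only Survey$(\emptyset)$ is run, and (iii) is immediate. Let $K\ge2$.

PairSurvey$(H)$ is called only when all arcs of $B\setminus H$ are light for some $B\in\mathcal A$. By (EC.5), it then costs at most $\kappa\theta\cdot8\ell\beta M\le16\kappa\ell^2M$. A Survey costs at most its length. All procedures with $|H|\le K-2$ therefore cost at most $C\beta^{K-2}M$ together.

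It remains to treat Surveys with $|H|=K-1$. Each such set is reached in one of two ways.

- It is reached by a heavy step, as $H=H'+a$. Because $a$ maximizes the estimated traffic on $B\setminus H'$, (EC.5) gives $\Delta(H)\le\Delta(H')\le\kappa\hat u_{H'}(a)$. For a fixed $H'$, these bounds sum to at most $\kappa\ell$.
- It is reached by a pair step from some $H'$. Then $\Delta(H)\le\Delta(H')\le\kappa\theta$, and each $H'$ yields at most $\beta^2$ such sets.

Using $\theta\beta\le2\ell$, we obtain

$$\sum_{\text{surveyed }H:\ |H|=K-1}\Delta(H)\le\kappa\ell\,m_{K-2}+\kappa\theta\beta^2m_{K-3}\le2\kappa\ell(2\beta)^{K-2}.$$

Multiplying by the length bound $3\ell M$ proves (iii). ∎

**Proof of Theorem 2.** *Step 1 (The Good Event).* Consider a batch of length at most $T$, and condition on a past in which all earlier batches were accurate. We check that Lemma EC.1 applies.

- For the first batch of a Survey, take $w=1$. A path contains at most $\ell+\binom\ell2\le\ell^2$ arcs and unordered pairs of arcs.
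- For a probe in a Survey, take $w=\hat u_H(a)\ge2\varepsilon$. Then $g_H(a)\le u_H(a)\le2w$.
- For the batches of a PairSurvey, take $w=\theta$. Light arcs have traffic at most $2\theta$, so Lemmas 3(ii) and 4(i) give $g_{H+a}(b)\le u_{H+a}(b)\le4\theta$. The recorded probabilities sum to at most $\ell$.

At most $T$ batches are started. With probability at least $1-1/T$, every batch completed within the horizon is therefore accurate. The complementary event adds at most one to the regret. We work on the good event from now on.

*Step 2 (Elimination).* By Lemma EC.2(i), optimal blockades are never deleted, and every survivor of the phase with accuracy $\varepsilon$ has gap at most $4\lambda\varepsilon$. The hypothesis of Lemma EC.2(iii) thus holds in the next phase. It holds in the first phase because all gaps are at most one.

The phase with accuracy $\varepsilon$ consequently costs at most $CL\varphi(\varepsilon)$. Since

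$$4\varphi(2\varepsilon)\le\varphi(\varepsilon)\le2^{K+2}\varphi(2\varepsilon), \tag{EC.6}$$

these bounds sum to at most a constant times the last one. The periods after the last phase cost at most $4\lambda\varepsilon_*T\le4\lambda L\varphi(\varepsilon_*)$, and they cost nothing if only one candidate remains. Hence

$$\mathcal R^{\rm TE}(T,p)\le CL\varphi(\varepsilon_*). \tag{EC.7}$$

*Step 3 (The Minimax Bound).* If $\varepsilon_*<1/4$, its maximality and (EC.6) give $L\varphi(\varepsilon_*)\le2^{K+3}\varepsilon_*T$. If $\varepsilon_*=1/4$, the regret is at most $T=4\varepsilon_*T$. In both cases it is at most $C\varepsilon_*T$.

Put $\nu=\min\{n,T^{1/(K+4)}\}$, $k=(K-2)_+$, and

$$\varepsilon_0=\rho(n,T)/T=(\nu^k/T)^{1/3}.$$

We have $\min\{n,\varepsilon_0^{-1/2}\}^k\le\nu^k$. This is clear if $k=0$ or $\nu=n$, and in the remaining case $\varepsilon_0^{-1/2}=\nu$. Thus $\varphi(\varepsilon_0)\le\nu^k/\varepsilon_0^2=\varepsilon_0T$.

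For $\varepsilon_1=L^{1/3}\varepsilon_0$, it follows that

$$L\varphi(\varepsilon_1)\le L^{1/3}\varphi(\varepsilon_0)\le\varepsilon_1T.$$

Since $\varepsilon/\varphi(\varepsilon)$ is strictly increasing, $\varepsilon_*\le\varepsilon_1$. The regret is therefore at most $CL^{1/3}\rho(n,T)$.

*Step 4 (The Logarithmic Bound).* If $4\lambda\varepsilon_*\ge\Delta_{\min}$, the claim follows from (EC.6) and (EC.7).

Otherwise, consider the first accuracy $\varepsilon$ in the schedule with $4\lambda\varepsilon<\Delta_{\min}$. It satisfies $\varepsilon\ge\Delta_{\min}/(8\lambda)$. Only the optimal blockade survives that phase, and no regret is incurred afterwards. The total is at most $CL\varphi(\Delta_{\min}/(8\lambda))\le C\varphi(\Delta_{\min})\log T$. ∎

## Appendix C: Proofs for Pure Exploration and Parallel Arcs

**Proof of Corollary 1.** For the upper bound, run a single phase with $\mathcal A=\mathcal B$ and $\varepsilon=\eta/(2\lambda)$, and output a maximizer of $\hat F$. On the good event in the proof of Theorem 2, Lemma EC.2 shows that the phase needs at most $CL\psi(\eta)$ periods and that its output has gap at most $\eta$.

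Since $\psi(\eta)\le\eta^{-(K+3)/2}$, the choice $T=\lceil C'\psi(\eta)\log(1/\eta)\rceil$ gives $T\ge\max\{4,CL\psi(\eta)\}$ when $C'$ is large enough in terms of $K$ and $\ell$. The phase then finishes within the horizon, and the failure probability is at most $1/4$.

For the lower bound, use the laws of Appendix A with $\varepsilon=5\eta$ and

$$N=\Big\lfloor\min\Big\{\frac{n}{6(K+1)},\ (2^{K+3}\varepsilon)^{-1/2}\Big\}\Big\rfloor .$$

For small $\eta$ we have $N\ge K+3$. Under $p_U$, the only blockade with gap at most $\eta$ is $U$.

By (EC.2), $\sum_UD_U\le8N\varepsilon^2T$. Include the output in the history, and let $Y_U$ indicate that the output is $U$. If $T\le Q/(64N\varepsilon^2)$, then (EC.3) shows that the success probability is at most $1/2$ under some $p_U$. Finally, $Q/(64N\varepsilon^2)\ge\psi(\eta)/C$. ∎

**Proof of Proposition 2.** *Step 1 (Inclusion–Exclusion).* Discard arcs that lie on no path. Rank the remaining arcs by cost, breaking ties by the fixed ordering, and write $c_{(1)}\le c_{(2)}\le\cdots$ for the sorted costs.

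For $|I|\le K$, let $\Omega_I$ be the event that $I$ is the set of the first $|I|$ arcs, and put $q(I)=\mathbb P(\Omega_I)$. Let $q(I,b)$ be the probability that $\Omega_I$ occurs and $b$ is ranked next. For $I\ne\emptyset$, define

$$v(I)=\mathbb E\big[(c_{(|I|+1)}-c_{(|I|)})\mathbb 1_{\Omega_I}\big]\in[0,q(I)].$$

The evader takes the first arc that is not closed. Hence

$$u_H(b)=\sum_{I\subseteq H}q(I,b),\qquad \mu(B)-\mu(\emptyset)=\sum_{\emptyset\ne I\subseteq B}v(I).$$

For $|I|<K$ and $b\notin I$, Möbius inversion gives

$$q(I,b)=\sum_{H\subseteq I}(-1)^{|I\setminus H|}u_H(b),\qquad v(I+b)=\sum_{H\subseteq I}(-1)^{|I\setminus H|}g_H(b). \tag{EC.8}$$

*Step 2 (The Policy).* Let $\varepsilon=(L/T)^{1/4}$. We may assume $\varepsilon\le1/4$, since the claimed bound is trivial otherwise. Every batch below has length $M=\lceil L/\varepsilon^2\rceil$.

Start with $\mathcal L_0=\{\emptyset\}$. For $j=0,\dots,K-1$ and each $I\in\mathcal L_j$, play every $H\subseteq I$ for one batch, and estimate all the $q(I,b)$ by (EC.8). Whenever an estimate is at least $2^K\varepsilon$, put $I+b$ in $\mathcal L_{j+1}$. Then estimate $v(I+b)$ by (EC.8), using one batch of probes of $(H,b)$ for each $H\subseteq I$.

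Estimate $v$ by zero on all sets that appear in no list. For the remaining periods, play a blockade of largest estimated value.

*Step 3 (Regret).* By Lemma EC.1 with $w=1$, all completed batches are accurate with probability at least $1-1/T$. On this event, each estimate from (EC.8) has error at most $2^{K-1}\varepsilon$.

Every accepted pair $(I,b)$ then has $q(I,b)\ge\varepsilon$. For a fixed $|I|$, these are probabilities of disjoint events, so at most $1/\varepsilon$ pairs are accepted at each level. Exploration therefore lasts at most $CM/\varepsilon$ periods.

A rejected pair has $q(I,b)\le2^{K+1}\varepsilon$. Moreover,

$$q(I)=\sum_{b\in I}q(I\setminus\{b\},b),\qquad q(I\setminus\{b\},b)\le q(I\setminus\{b\}).$$

Induction on $j$ shows that every $j$-set $I\notin\mathcal L_j$ has $v(I)\le q(I)\le j!\,2^{K+1}\varepsilon$.

Thus $\mu(B)-\mu(\emptyset)$ is estimated within $C\varepsilon$ for every blockade $B$. The regret is at most

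$$C(L/\varepsilon^3+\varepsilon T)+1\le C\,T^{3/4}(\log T)^{1/4}.$$

∎
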